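# A Dichotomy for Source Programs in Analogical Logic Program Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analogical synthesis, in the sense of Sadohara and Haraguchi, asks for a logic program that defines an unknown model and is similar to a source program. We determine what the similarity requirement can cost when the target vocabulary is fixed and the abstraction mapping is prescribed. Every source is of one of two kinds. For the first kind, whenever a similar program exists, similarity costs at most a constant factor in proof size, and easy models remain identifiable in the limit. For the second kind, there are a vocabulary and a mapping for which similar programs can be identified with an oracle if and only if the oracle is high. This holds even for models in which every true atom has a proof no larger than itself. Every source that needs proofs of unbounded depth is of the second kind. For the two-clause source *less-than*, the lower bound also holds when the learner chooses the mapping.

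## 1 Introduction

We study the limits of Analogical Logic Program Synthesis (ALPS), which Sadohara and Haraguchi [8] formulated within Shapiro's model inference [10]. The problem has the following form.

**Given** a source program $P$ and the true and false ground atoms of a model $M$,

**Find** a *solution*, that is, a program over the vocabulary of $M$ which defines $M$ and is similar to $P$.

Without the similarity requirement, a program can be identified in the limit if $M$ is $h$-easy. This means that some program for $M$ has proofs within a known recursive bound $h$ [3, 10]. Theorem 15 of [8] states the same conclusion for ALPS under two assumptions: $M$ is $h$-easy, and a solution exists. Its proof sketch applies Shapiro's theorem inside the language of similar programs, so the case it covers is the one in which a solution itself meets the bound. The fast program and the similar program may, however, be different. Can the theorem be extended to that case?

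For prescribed abstraction mappings we answer this question for every source. We introduce a condition on sources, *inertness*, which mentions neither learning nor proof size. For an inert source the extension holds. For every other source there are a vocabulary and a mapping for which it fails, whatever the algorithm. The failure occurs on models that have linear-size proofs and that, without analogy, can be identified with a single conjecture. Among these models:

- the oracles that allow solutions to be identified are exactly the high ones;
- no probabilistic learner has a positive worst-case success probability;
- the existence of a solution is $\Sigma_3$-complete;
- neither the size of solutions nor the size of their proofs has a recursive bound.

The sources *natural-number* and *plus* of [8] are not inert. For the source

$$\textit{less-than}=\{\ \mathtt{lt}(0,s(X))\leftarrow,\quad \mathtt{lt}(s(X),s(Y))\leftarrow \mathtt{lt}(X,Y)\ \}$$

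we prove the same bounds when the learner chooses the mapping, as it does in [8]. Thus Theorem 15 of [8] holds for no algorithm if its two assumptions are read independently.

The closest later work is [9], where Sadohara and Haraguchi use a refutably inferable class of linear programs to discard mappings that admit no solution. Our $\Sigma_3$-completeness result shows that, for general definite programs, such mappings cannot be recognized even in the limit. Adleman and Blum [1] proved that the high oracles are those that allow all recursive functions to be identified. We show that a two-clause bias can make a trivially learnable class require the same oracles. The influence of prescribed hypothesis spaces has also been studied for abstract numberings, for example in [5]. Here the hypothesis space is determined by the source, so the difficulty has to be placed in the models.

## 2 Preliminaries

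We follow [6] for logic programming and [11] for recursion theory. A vocabulary is finite and contains a constant. A program $Q$ is a finite set of definite clauses over a given vocabulary. Its immediate consequence operator is $\mathrm T_Q$ and its least Herbrand model is $\mathrm M(Q)$. A *model* is a set of ground atoms.

A program is *range-restricted* if, in each clause, every variable of the head occurs in the body. Enlarging the vocabulary does not change the least model of such a program.

The size $|C|$ of an atom or clause is its number of symbol occurrences, and $\|Q\|$ is the largest size of a clause of $Q$. In a *proof tree*, each node together with its children is a ground instance of a clause. Let $c_Q(A)$ be the least number of nodes in a proof tree of $A$, or $\infty$ if there is none. Bounded SLD-search decides whether $c_Q(A)\le n$. A set $S$ is *self-supporting* for $Q$ if each of its atoms has a proof tree with all labels in $S$.

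A model $M$ is *$h$-easy* if $M=\mathrm M(K)$ for a program $K$ with $c_K(A)\le h(|A|)$ for all but finitely many $A\in M$. It is *very easy* if $K$ can be chosen with $c_K(A)\le|A|$ for all $A\in M$.

By a *mapping* $\phi$ from a vocabulary $V$ to that of $P$ we mean a symbol-abstraction mapping [8, Definitions 11 and 12]. To each function symbol $f$ it assigns a symbol $f'$ and distinct argument positions $a_1,\dots,a_k$ of $f$, where $k$ is the arity of $f'$. It acts by

$$\phi(X)=X,\qquad \phi(f(t_1,\dots,t_n))=f'(\phi(t_{a_1}),\dots,\phi(t_{a_k})).$$

It acts in the same way on the predicates in its *domain*, and it drops atoms with other predicates.

A clause $C$ is *admissible* if its head predicate is outside the domain or some clause of $P$ $\theta$-subsumes $\phi(C)$. By [8, Theorem 14], a program is similar to $P$ with respect to $\phi$ iff all its clauses are admissible, and we take this as the definition. Admissibility is preserved by instantiation and by adding body atoms. A similar program $Q$ satisfies [8, Theorems 5 and 14]

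$$\phi(\mathrm T_Q(I))\subseteq \mathrm T_P(\phi(I)),\qquad \phi(\mathrm M(Q))\subseteq \mathrm M(P).\tag{1}$$

Let $\mathrm{Sim}(\phi)$ be the set of programs over $V$ that are similar to $P$ with respect to $\phi$. Let $\mathrm{Sim}(*)$ be the union of these sets over all $\phi$ with nonempty domain. Both sets are recursive. Given a recursive set $\mathcal H$ of programs over $V$, a *solution* for $M$ is a $Q\in\mathcal H$ with $\mathrm M(Q)=M$. We call $M$ *solvable* if it has a solution.

A *learner* is a machine that asks membership queries about $M$ and outputs programs. It *identifies* a solution if its outputs converge to one. It *weakly identifies* a solution if it outputs only finitely many distinct programs and at least one of them is a solution. An *$O$-learner* may also query the oracle $O$.

We write $W_e$ for the $e$-th recursively enumerable (r.e.) set. An oracle $O$ is *high* if $\emptyset''\le_T O'$. By Martin's theorem [7], $O$ is high iff it computes a function that eventually dominates every recursive function.

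The first lemma below is a form of the computational completeness of definite programs [2]. The second is the enumeration method of [3]. All proofs not given in the text are in the Appendix.

**Lemma 1.** *For every r.e. set $Y$ of ground terms over finitely many symbols, there is a range-restricted program $J$ such that $\mathtt{aux}(\mathtt{in}(y))\in\mathrm M(J)$ iff $y\in Y$. Its only predicate is the unary $\mathtt{aux}$, and it may use new function symbols.*

**Lemma 2.** *Let $\mathcal H$ be recursive, and let $f$ be a total function computable in $O$. One $O$-learner identifies a solution for every $M$ that has a solution $Q$ with $c_Q(A)\le f(|A|)$ for all but finitely many $A\in M$.*

## 3 Inert Source Programs

Similarity obliges a clause to have certain premises. The obligation is harmless if one finite stock of premises always meets it.

**Definition 3.** A model $M$ is *finitely supported* with respect to $P$ and $\phi$ if $M\subseteq\mathrm T_G(F)$ for some finite $F\subseteq M$ and some $G\in\mathrm{Sim}(\phi)$. The source $P$ is *inert* if $\mathrm M(Q)$ is finitely supported for every vocabulary, every mapping $\phi$ and every $Q\in\mathrm{Sim}(\phi)$.

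The program $G$ need not be true in $M$. For a large class of sources, inertness can be expressed in terms of $P$ alone.

**Proposition 4.** *Consider the following condition: for every r.e. set $S$ that is self-supporting for $P$, there is a finite $F\subseteq S$ with $S\subseteq\mathrm T_P(F)$.*

1. *Every inert source satisfies the condition.*
2. *The converse holds if every variable that is repeated in the head of a clause of $P$ also occurs in the body of that clause.*

**Corollary 5.** *If $\mathrm M(P)\ne\mathrm T_P\uparrow n$ for all finite $n$, then $P$ is not inert. A range-restricted source is inert iff its least model is finite.*

*Example 1.* The programs *natural-number*, *plus*, *append* and *parity* of [8] are not inert, and neither is *less-than*. A source without recursion can also fail to be inert. Over the symbols $0$ and $s$, Proposition 4 shows that $\{a(X)\leftarrow,\ b(X)\leftarrow a(X)\}$ is not inert, whereas $\{a(X)\leftarrow,\ b(X)\leftarrow a(Y)\}$ is.

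**Theorem 6.** *Let $P$ be inert, and let $\mathcal H$ be $\mathrm{Sim}(\phi)$ or $\mathrm{Sim}(*)$ over any vocabulary. If $\mathrm M(K)$ is solvable, then it has a solution $Q$ with $c_Q\le k\,c_K$ for some constant $k$. Hence, for each recursive $h$, one learner identifies a solution for every solvable $h$-easy model.*

## 4 Hard Families of Easy Models

All our lower bounds come from families of the following kind.

**Definition 7.** Let $K_0,K_1,\dots$ be a computable sequence of range-restricted programs over $V$, and put $M_e=\mathrm M(K_e)$. The sequence is a *hard family* for $\mathcal H$ if the following hold for all $e$.

- **(H1)** $c_{K_e}(A)\le|A|$ for all $A\in M_e$. Moreover, from $e$ one can compute an atom that belongs to $M_{e'}$ iff $e'=e$.
- **(H2)** If $W_e$ is cofinite, then $M_e$ has a range-restricted solution.
- **(H3)** If $Q$ is a solution for $M_e$, then $W_e$ contains every $m\ge\|Q\|$.

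By (H1), the models $M_e$ are very easy and uniformly recursive. A learner free of the similarity requirement can search for the distinguishing atom and then output $K_e$.

**Theorem 8.** *If $P$ is not inert, then there are a vocabulary $V$ and a mapping $\phi$ such that $\mathrm{Sim}(\phi)$ has a hard family.*

The idea is to place terms $g^{t^2}(o)$ in an argument that $\phi$ deletes. The gaps between squares grow, so no true clause can keep jumping from one such term to the next. The terms have to be built gradually, and the intermediate terms are available only in certain atoms, called *sites*. Similarity restricts the order in which sites can be entered. The site that builds the next term becomes accessible too late, unless $W_e$ supplies an earlier one. We now give the construction.

**The vocabulary.** Fix a program $Q_0$ over $V_0=\langle\Sigma_0,\Pi_0\rangle$ that is similar to $P$ with respect to $\phi_0$ and whose least model is not finitely supported.

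The vocabulary $V$ gives each predicate of $\Pi_0$ an extra last argument. For an atom $A$ over $V_0$, we write $A[u]$ for $A$ with the argument $u$ added. In addition, $V$ has a new unary predicate $\mathtt{aux}$ and the finitely many new function symbols used below. The mapping $\phi$ acts as $\phi_0$ on $\Sigma_0$ and $\Pi_0$, and so deletes the extra argument. It omits $\mathtt{aux}$ from its domain and sends all new function symbols to a constant.

Let $\widehat A$ be the term obtained from $A$ by treating its predicate as a new function symbol. Let $\overline n=\sigma^n(o)$, where $\sigma$ and $o$ are new.

The construction has two parameters, which are needed only for Theorem 9 and can otherwise be empty. One is a finite set $S_0$ of ground instances of unit clauses of $Q_0$. The other is a finite set $E$ of atoms $A[u]$, with $A\in S_0$ and $u$ a ground $\Sigma_0$-term.

**The sites.** Let $\Gamma_t$ consist of the $\phi_0$-admissible clauses over $V_0$ of size at most $t$. Up to renaming, this is a finite program.

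Given a finite $S_t\subseteq\mathrm M(Q_0)$, the set $\mathrm T_{\Gamma_t}(S_t)$ is decidable, and by the choice of $Q_0$ it does not contain $\mathrm M(Q_0)$. Enumerate proof trees of $Q_0$ until one has a root $R_t$ outside this set. Add its labels to $S_t$ to obtain $S_{t+1}$. This gives a computable increasing sequence of finite sets, each self-supporting for $Q_0$, with

$$R_t\in S_{t+1}\setminus \mathrm T_{\Gamma_t}(S_t).\tag{2}$$

**The jobs.** The *jobs* of $e$ are the pairs $(t,t)$ for $t\ge0$, and the pairs $(t,t-1)$ for $t\in W_e$ with $t\ge1$. The job $(t,r)$ will build $g^{(t+1)^2}(o)$ at the site $R_r$ and deliver it to each atom of $S_{t+1}$. Lemma 1 gives a program $J$ for the r.e. set

$$\{\,\mathtt{job}(\overline e,\widehat{R_r},\overline{(t+1)^2},\widehat A)\ \mid\ (t,r)\text{ is a job of }e,\ A\in S_{t+1}\,\}.$$

Choose symbols $g$, $\mathtt{index}$, $\mathtt{run}$ and $\mathtt{key}$ that have not been used so far. The program $U_e$ consists of $J$, the fact $\mathtt{aux}(\mathtt{index}(\overline e))$, and the clauses

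$$\begin{aligned}
H[\mathtt{run}(o,N,Z)]&\leftarrow \mathtt{aux}(\mathtt{index}(I)),\ \mathtt{aux}(\mathtt{in}(\mathtt{job}(I,\widehat H,N,Z)))\\
H[\mathtt{run}(g(X),N,Z)]&\leftarrow H[\mathtt{run}(X,\sigma(N),Z)]\\
H'[\mathtt{key}(X)]&\leftarrow H[\mathtt{run}(X,o,\widehat{H'})]
\end{aligned}$$

for all $H=p(X_1,\dots,X_k)$ and $H'=q(Y_1,\dots,Y_l)$ with $p,q\in\Pi_0$.

The $\mathtt{aux}$-atoms of $\mathrm M(U_e)$ do not contain $g$. Its other atoms are exactly the following, for each job $(t,r)$ of $e$ and each $A\in S_{t+1}$, with $n=(t+1)^2$:

- the *run atoms* $R_r[\mathtt{run}(g^i(o),\overline{n-i},\widehat A)]$ for $0\le i\le n$;
- the *key atom* $A[\mathtt{key}(g^n(o))]$.

**The padding.** Finally we make each atom record the shape of its proof, using a new pairing symbol and new symbols $\mathtt{node}_k$. In each clause of $U_e$ with $k$ body atoms, replace the last argument $u_i$ of the $i$-th body atom by $\langle u_i,Z_i\rangle$, where $Z_i$ is a new variable. Replace the last argument $u$ of the head by $\langle u,\mathtt{node}_k(Z_1,\dots,Z_k)\rangle$. Let $K_e$ consist of these clauses and the facts in $E$.

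The atoms of $E$ match no body atom. So $M_e$ consists of $E$ and the atoms of $\mathrm M(U_e)$, each padded in all possible ways with the shape of one of its proof trees. We keep the names *run atom* and *key atom* for the padded atoms. The Appendix verifies (H1)–(H3).

A suitable choice of $E$ excludes all essentially different mappings.

**Theorem 9.** *For the source less-than, with vocabulary $\langle\{0,s\},\{\mathtt{lt}\}\rangle$, there is a vocabulary $V$ over which $\mathrm{Sim}(*)$ has a hard family.*

*Example 2.* Theorem 9 does not extend to all non-inert sources. Take *natural-number*, which contains the fact $\mathtt{nn}(0)$. Map one predicate $p$ to $\mathtt{nn}$ through its first argument, and map all function symbols to $0$. In any program, replace each clause with head $p(X,\dots)$ by its instances $X=f(Y_1,\dots,Y_k)$, one for each function symbol $f$, with new variables $Y_i$. The ground instances are unchanged, and every clause is now admissible. Thus a learner that chooses the mapping can ignore this source altogether.

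## 5 Lower Bounds for ALPS

**Theorem 10.** *Let $\mathcal H$ be a recursive set of programs with a hard family $(K_e)$.*

1. *The set of $e$ for which $M_e$ is solvable is $\Sigma_3$-complete.*
2. *For every oracle $O$, the following are equivalent:*
   - *(a) $O$ is high;*
   - *(b) some $O$-learner identifies a solution for every solvable recursive model;*
   - *(c) some $O$-learner weakly identifies a solution for every solvable $M_e$.*
3. *For every learner that tosses fair coins and every $\varepsilon>0$, there is a solvable $M_e$ on which it weakly identifies a solution with probability at most $\varepsilon$.*
4. *For every recursive $f$, there is a solvable $M_e$ such that every solution $Q$ has $c_Q(A)>f(|A|)$ for infinitely many $A\in M_e$.*
5. *For every total $b\le_T\emptyset'$, there is a solvable $M_e$ such that every solution $Q$ has $\|Q\|>b(e)$.*

The implication from (a) to (b) adapts the corresponding half of the Adleman–Blum theorem [1]. Part 5 uses the familiar route from undecidability to size gaps (see [4]). Theorems 6, 8 and 10 together give the dichotomy.

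**Theorem 11.** *Every source program $P$ satisfies exactly one of the following.*

1. *$P$ is inert. For every vocabulary, every mapping $\phi$ and every recursive $h$, one learner identifies a solution in $\mathrm{Sim}(\phi)$ for all solvable $h$-easy models.*
2. *$P$ is not inert. For some vocabulary and some mapping $\phi$, an $O$-learner that identifies a solution in $\mathrm{Sim}(\phi)$ for all solvable very easy models exists iff $O$ is high.*

In the second case, a linear bound on proof size gives the learner no advantage: it needs the same oracles as for all recursive models. Theorems 9 and 10 give the corresponding statement for the problem as posed in [8].

**Corollary 12.** *There is a vocabulary over which no learner identifies a program similar to less-than for every very easy model that has one. This holds although the learner may use any mapping with nonempty domain.*

Our conventions differ from those of [8, 10] in two respects, neither of which affects the corollary.

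First, [8] adds special constants to the Herbrand base. The programs $K_e$ and the solutions in (H2) are range-restricted, so their least models stay the same. A solution over the larger base is also a solution over ours, so (H3) persists.

Second, [10] bounds the number of derivation steps in terms of an enumeration $\alpha_1,\alpha_2,\dots$ of the atoms. For any decidable step count, let $h(i)$ be the largest number of steps that a program $K_e$ with $e\le i$ and $\alpha_i\in M_e$ needs for $\alpha_i$, or $0$ if there is no such $e$. Then $h$ is recursive, and each $K_e$ meets it on all but finitely many true atoms.

## 6 Concluding Remarks

The identification theorem of [8] should be read with the assumption that a *solution* meets the proof bound. For prescribed mappings, this assumption can be weakened to easiness of the model precisely when the source is inert. Since $K_e$ is computable from $e$, our lower-bound proofs also apply to a learner that is given $K_e$. They therefore limit the use of analogy for program transformation, which is proposed at the end of [8].

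We have not classified the sources when the learner chooses the mapping. Theorem 9 and Example 2 show that both behaviours then occur among non-inert sources. Our lower bounds also do not cover learners that invent predicates, or learners that converge only semantically, through infinitely many distinct programs.

## A Appendix

We use a product of programs. For clauses $H\leftarrow\vec B$ of $K$ and $H'\leftarrow\vec B'$ of $G$, renamed apart and with $\theta$ a most general unifier of $H$ and $H'$, the program $K\otimes G$ contains $(H\leftarrow\vec B,\vec B')\theta$. Its ground instances are obtained by taking ground instances from $K$ and $G$ with the same head and joining their bodies. Hence

$$\mathrm T_{K\otimes G}(I)=\mathrm T_K(I)\cap\mathrm T_G(I).\tag{3}$$

The product belongs to $\mathrm{Sim}(\phi)$ if $G$ does, and it is range-restricted if $K$ is.

**Proof of Lemma 1.** By [2], some definite program defines $Y$ through a unary predicate $\mathtt{in}$. Add a new predicate $\mathtt{term}$, with the clause $\mathtt{term}(f(X_1,\dots,X_k))\leftarrow\mathtt{term}(X_1),\dots,\mathtt{term}(X_k)$ for each function symbol $f$. Guard every variable of the original clauses with $\mathtt{term}$. Then turn all predicates into function symbols and wrap every atom in $\mathtt{aux}$. □

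**Proof of Lemma 2.** Enumerate the pairs $(Q,d)\in\mathcal H\times\mathbb N$. A pair is *refuted at stage $n$* if there is an atom $A$ with $|A|\le n$ such that

- $A\in M$ and $c_Q(A)>f(|A|)+d$, or
- $A\notin M$ and $c_Q(A)\le n$.

At stage $n$, output the program of the first unrefuted pair among the first $n$ pairs, if there is one. A refuted pair stays refuted, and every pair with $\mathrm M(Q)\neq M$ is eventually refuted. By assumption some pair is never refuted, and the learner converges to the first such pair. □

**Proof of Proposition 4.** (1) Let $S$ be r.e. and self-supporting. Take $J$ from Lemma 1 for $\{\widehat A\mid A\in S\}$. Let $Q$ consist of $J$ and the clauses $H\leftarrow\vec B,\mathtt{aux}(\mathtt{in}(\widehat H))$ for $H\leftarrow\vec B$ in $P$. Then $\mathrm M(Q)=\mathrm M(J)\cup S$.

Let $\phi$ be the identity on the vocabulary of $P$, omit $\mathtt{aux}$, and send new function symbols to a constant. Then $Q\in\mathrm{Sim}(\phi)$. Inertness gives $\mathrm M(Q)\subseteq\mathrm T_G(F)$ with $G$ and $F$ as in Definition 3. By (1), $S\subseteq\mathrm T_P(\phi(F))$, and $\phi(F)$ is a finite subset of $S$.

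(2) Let $Q\in\mathrm{Sim}(\phi)$. The set $S=\phi(\mathrm M(Q))$ is r.e. It is self-supporting for $P$, by (1) and induction on the stages $\mathrm T_Q\uparrow n$. So there is a finite $F\subseteq\mathrm M(Q)$ with $S\subseteq\mathrm T_P(\phi(F))$.

Instantiate the body variables of the clauses of $P$ in all ways that put the body inside $\phi(F)$. This gives finitely many heads, none with a repeated variable, and each atom of $S$ is an instance of one of them. Let $d$ bound their depths.

For $A\in\mathrm M(Q)$, obtain $A'$ by replacing the subterms rooted at depth $d+1$ with distinct variables. Suppose that the predicate of $A$ is in the domain of $\phi$. Since $\phi$ preserves the depth of each node it retains, $\phi(A')$ agrees with $\phi(A)$ down to depth $d$. Hence $\phi(A')$ is also an instance of one of these heads, and the clause $A'\leftarrow F$ is admissible. For other predicates this clause is admissible by definition. Up to renaming there are finitely many such clauses, and they form a program $G$ with $\mathrm M(Q)\subseteq\mathrm T_G(F)$. □

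**Proof of Corollary 5.** If $P$ is inert, then $\mathrm M(P)\subseteq\mathrm T_P(F)$ for a finite $F\subseteq\mathrm M(P)$. Choose $n$ with $F\subseteq\mathrm T_P\uparrow n$. Then $\mathrm M(P)=\mathrm T_P\uparrow(n+1)$. If $P$ is also range-restricted, then $\mathrm T_P(F)$ is finite, and so is $\mathrm M(P)$. Conversely, if $P$ is range-restricted and $\mathrm M(P)$ is finite, apply Proposition 4(2) with $F=S$. □

**Proof of Theorem 6.** Let $M=\mathrm M(K)$ have a solution $Q_1\in\mathrm{Sim}(\phi)$, and take $G$ and $F$ from Definition 3. Choose a $Q_1$-proof tree for each atom of $F$. Let $D$ be the finite set of ground clauses used in these trees, and put $Q=(K\otimes G)\cup D$. Then $Q\in\mathrm{Sim}(\phi)$. By (3), $M$ is closed under $\mathrm T_Q$, so $\mathrm M(Q)\subseteq M$.

Take any $K$-proof tree. Each of its nodes is the head of a ground instance from $G$ with body in $F$. Attach to the node the chosen trees for that body. The result is a $Q$-proof tree, and it is larger by at most a constant factor $k$. Hence $\mathrm M(Q)=M$ and $c_Q\le k\,c_K$. For the last assertion, apply Lemma 2 with $f(n)=n\,h(n)$. □

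**Proof of Theorem 8.** The programs $K_e$ are range-restricted and computable from $e$.

*(H1).* An atom padded with the shape $z$ has a proof tree with $|z|$ nodes, and the atoms of $E$ are facts. The atom $\mathtt{aux}(\langle\mathtt{index}(\overline e),\mathtt{node}_0\rangle)$ distinguishes $M_e$.

*(H2).* Suppose that $W_e$ contains every $t\ge m$, where $m\ge1$. Let $G$ consist of $\mathtt{aux}(X)\leftarrow$ and the clauses

$$H[Y]\leftarrow B_1[Y_1],\dots,B_k[Y_k]$$

for $H\leftarrow B_1,\dots,B_k$ in $Q_0$, with new distinct variables $Y,Y_1,\dots,Y_k$. Then $G\in\mathrm{Sim}(\phi)$.

For each $A\in S_m$, fix $u_A$ with $A[u_A]\in M_e$. The job $(m-1,m-1)$ provides one. Fix also a $Q_0$-proof tree of $A$ inside $S_m$. Let $D$ consist of the ground clauses used in these trees, with every atom $B$ replaced by $B[u_B]$. These are instances of clauses of $G$. So

$$Q=(K_e\otimes G)\cup D$$

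is range-restricted and belongs to $\mathrm{Sim}(\phi)$. By (3), $\mathrm M(Q)\subseteq M_e$.

Say that a ground atom $A$ over $V_0$ is *reached* if $A[u]\in\mathrm M(Q)$ for some $u$. By (3), $\mathrm M(Q)$ contains all $\mathtt{aux}$-atoms of $M_e$, and the following holds.

> (†) Let $A\leftarrow B_1,\dots,B_k$ be a ground instance from $Q_0$ with all $B_i$ reached. Then every atom $A[u]$ in $\mathrm T_{K_e}(\mathrm M(Q))$ is in $\mathrm M(Q)$.

If all of $S_t$ is reached, then (†) applies to every $A\in S_t$, because $S_t$ is self-supporting. Induction on proof trees then gives the following.

> (‡) If all of $S_t$ is reached, then $\mathrm M(Q)$ contains the root of every $K_e$-proof tree whose labels are $\mathtt{aux}$-atoms or atoms $A[u]$ with $A\in S_t$.

All of $S_m$ is reached through $D$. Suppose that all of $S_t$ is reached, where $t\ge m$. Then $(t,t-1)$ is a job, and its site $R_{t-1}$ lies in $S_t$. By (‡), its run atoms are in $\mathrm M(Q)$. So for every $A\in S_{t+1}$, some key atom $A[u]$ lies in $\mathrm T_{K_e}(\mathrm M(Q))$. Applying (†) from the leaves upwards along $Q_0$-proof trees inside $S_{t+1}$, we see that all of $S_{t+1}$ is reached.

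Thus every $S_t$ is reached. Every $K_e$-proof tree meets the condition of (‡) for some $t$, so $M_e\subseteq\mathrm M(Q)$.

*(H3).* Let $Q$ be a solution, and suppose that $m\ge\|Q\|$ and $m\notin W_e$. The *height* of an atom is the largest $i$ such that $g^i(o)$ occurs in it, or $0$ if there is none. Let $I$ consist of the $\mathtt{aux}$-atoms of $M_e$ and those atoms $A[u]\in M_e$ that have $A\in S_m$ and height at most $m^2$. Every atom of $I$ has height at most $m^2$.

The set $I$ contains $E$ and all run and key atoms of jobs $(t,r)$ with $t<m$. Hence every atom of $M_e\setminus I$ comes from a job $(t,r)$ with $t\ge m$. Since $m\notin W_e$, such a job also has $r\ge m$.

The key atoms of the job $(m,m)$ lie outside $I$. As $\mathrm M(Q)=M_e$, the set $I$ is not closed under $\mathrm T_Q$. So some clause $C\in Q$ has a ground instance $C\theta$ with body in $I$ and head outside $I$. This head belongs to $M_e$, which leaves two cases.

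*Case 1: the head is a run atom $R_r[u]$ with $r\ge m$.* Delete from $C$ its $\mathtt{aux}$-atoms and the last argument of every other atom, and call the result $C^-$. Then $C^-\theta$ has head $R_r$ and body in $S_m$. In particular, $C^-$ is a clause over $V_0$.

Since $\phi$ discards everything that we deleted, $C^-$ is $\phi_0$-admissible. Its size is at most $m\le r$, so it belongs to $\Gamma_r$. Hence $R_r\in\mathrm T_{\Gamma_r}(S_m)\subseteq\mathrm T_{\Gamma_r}(S_r)$, contrary to (2).

*Case 2: the head is a key atom $A[\langle\mathtt{key}(g^n(o)),z\rangle]$, where $n\ge(m+1)^2$ is a square.* The displayed term contains the only occurrences of $g$ in this atom. The head of $C$ has at most $m$ symbols, so it has a variable $X$ such that $X\theta$ contains $g^{n-m}(o)$.

Since $n-m>m^2$, the variable $X$ does not occur in the body of $C$. It occurs only once in the head, because $g(o)$ occurs only once in the key atom. Obtain $\theta'$ from $\theta$ by replacing $g(o)$ with $g(g(o))$ in $X\theta$. Then $C\theta'$ has the same body as $C\theta$, and its head is $A[\langle\mathtt{key}(g^{n+1}(o)),z\rangle]$. This atom is not in $M_e$, since $n+1$ is not a square. So $M_e$ is not closed under $\mathrm T_Q$, a contradiction. □

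**Proof of Theorem 9.** Let $Q_0$ be *less-than* with $\mathtt{lt}$ renamed to $p$, and let $\phi_0$ undo the renaming. For finite $F$, the set $\mathrm T_P(F)$ misses $\mathtt{lt}(s^n(0),s^{n+1}(0))$ for large $n$. By (1), $\mathrm M(Q_0)$ is therefore not finitely supported. Run the construction with

$$S_0=\{p(0,s(0))\},\qquad E=\{p(0,s(0),0),\ p(0,s(0),s(0))\}.$$

Conditions (H1) and (H2) have been proved. For (H3), let $Q\in\mathrm{Sim}(\psi)$ define $M_e$, where $\psi$ has nonempty domain.

The unary predicate $\mathtt{aux}$ cannot be mapped to the binary $\mathtt{lt}$. So $\psi$ maps $p$ to $\mathtt{lt}$ through two distinct positions $i,j$. Also $\psi(0)=0$, since a constant must be mapped to a constant. By (1), $\psi(E)\subseteq\mathrm M(P)$.

If $j\in\{1,3\}$, the first atom of $E$ is mapped to an atom $\mathtt{lt}(x,0)$, which is false. So $j=2$. If $i=3$, the second atom is mapped to an atom $\mathtt{lt}(x,x)$, which is false. So $i=1$. Mapping $s$ to $0$ would give $\mathtt{lt}(0,0)$, so $\psi$ maps $s$ to $s$.

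Thus $\psi$ agrees with $\phi$ on $\Sigma_0$ and on the predicates. The proof of (H3) uses nothing else about $\phi$, so it applies to $Q$. □

**Proof of Theorem 10.** (1) By (H2) and (H3), $M_e$ is solvable iff $W_e$ is cofinite. This property is $\Sigma_3$-complete [11].

For the other parts, let $W_{i,s}\subseteq[0,s)$ be the part of $W_i$ enumerated by stage $s$. If $W_i$ is finite, let $\ell(i)$ be the least $s$ with $W_{i,s}=W_i$. There is a recursive function $d$ with

$$W_{d(i)}=\{s\mid W_{i,s}\ne W_i,\ \text{ or }\ s>0\text{ and }W_{i,s-1}=W_{i,s}\}.$$

This set is $\mathbb N\setminus\{\ell(i)\}$ if $W_i$ is finite, and $\mathbb N$ otherwise. So every $M_{d(i)}$ is solvable.

*Claim.* If $\beta$ is a total function and each $M_{d(i)}$ has a solution $Q$ with $\|Q\|\le\beta(i)$, then $\emptyset''\le_T\beta\oplus\emptyset'$.

Indeed, if $W_i$ is finite, then (H3) gives $\ell(i)<\beta(i)$. So $W_i$ is finite iff $W_i=W_{i,\beta(i)}$, and $\emptyset'$ decides this equality once $\beta(i)$ is known. The set of $i$ with $W_i$ finite has the degree of $\emptyset''$ [11], which proves the claim.

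(2) Assume (a), and let $f\le_T O$ eventually dominate every recursive function. If $M$ is recursive and $Q$ is a solution, then

$$n\mapsto\max(\{0\}\cup\{c_Q(A)\mid A\in M,\ |A|\le n\})$$

is recursive. So Lemma 2 gives (b). Clearly (b) implies (c).

Assume (c), and let $\beta(i)$ be the largest $\|Q\|$ among the learner's outputs on $M_{d(i)}$. The models are uniformly recursive, so $\beta$ is the limit of an $O$-recursive approximation. Hence $\beta\le_T O'$, and the claim gives $\emptyset''\le_T O'$.

(3) Choose $k$ with $1/k\le\varepsilon$. Let the random variable $B_e$ be the supremum of $\|Q\|$ over the learner's outputs on $M_e$, or $0$ if there are none. The probability of $B_e>n$ is computably approximable from below. So, for $1\le j\le k$, the initial segments

$$Y_{e,j}=\{n\mid \Pr[B_e\le n]<j/k\}$$

are r.e., with computable indices $i(e,j)$. By the recursion theorem there is an $e$ with

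$$W_e=\bigcap_{j=1}^k W_{d(i(e,j))}.$$

This set is cofinite, so $M_e$ is solvable.

Let $j$ be largest such that $Y_{e,j}$ is finite, with $j=0$ if there is no such index. Then $\Pr[B_e<\infty]\le(j+1)/k$. Weak identification requires $B_e<\infty$, which settles the case $j=0$.

If $j>0$, write $Y_{e,j}=[0,n)$, so that $\Pr[B_e\le n]\ge j/k$. The number $\ell(i(e,j))$ is at least $n$ and is not in $W_e$. By (H3), every solution has $\|Q\|>n$. So weak identification requires $n<B_e<\infty$, and this event has probability at most $1/k$.

(4) If this failed for some $f$, Lemma 2 would give (c) with $O=\emptyset$, which is not high.

(5) If this failed for some $b$, the claim with $\beta=b\circ d$ would give $\emptyset''\le_T\emptyset'$. □
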